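# PEPO: Inter-Step Parallel Optimization in Cube-Root Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter-step parallel solvers reproduce $T$ optimizer steps by evaluating the gradients of many steps at once. The convergence theorem for EIPO needs a number of rounds at least linear in $S=L\sum_t\eta_t$, where $L$ is the smoothness constant. We reduce this dependence to a cube root, at a price polynomial in the dimension $n$. There are three parts. (i) We introduce Posterior-Elimination Parallel Optimization (PEPO), which uses gradients to discard mutually incompatible candidate trajectories. (ii) For SGD on $\rho$-weakly convex losses, PEPO recovers every iterate to accuracy $\epsilon$ in $\tilde O(n^3(\Lambda+S^{1/3}\Lambda^{2/3}))$ rounds. Here $\Lambda=\rho\sum_t\eta_t+\log(D/\epsilon)$, and $D$ bounds the drift. Each round uses at most one gradient per step. (iii) We prove a matching lower bound for all randomized solvers with polynomially many queries per round. For convex losses, step size $1/L$, inverse-polynomial accuracy and $(\log T)^{\omega(1)}\le n\le T^{o(1)}$, the optimal number of rounds is $T^{1/3\pm o(1)}$. These results count gradient rounds; computation between rounds is unrestricted.

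## 1 Introduction

Once the mini-batches are fixed, an SGD trajectory is the unique root of a triangular nonlinear system. A solver for this system may evaluate all $T$ gradients simultaneously at guessed points. Its cost is the number $K$ of such rounds.

The main theorem for EIPO [1, Thm. 4.7] cuts the horizon into $m$ blocks of at most $p$ steps. It gives geometric convergence under a condition that implies $\sqrt p\,L\sum_{t\in\text{block}}\eta_t<1$. The blocks are solved in turn, so the guarantee requires $K\ge m>\sqrt p\,S$. At step size $1/L$, only the sequential bound $K\le T$ remains.

**Why the dimension matters.** Gradient descent minimizes a smooth convex function to accuracy $O(1/T)$ in $T$ steps. In high dimension, reaching this accuracy takes $\Omega(\sqrt T)$ parallel rounds [10]. Any trajectory solver that goes below $\sqrt T$ must therefore exploit the dimension.

**Our framework.** We maintain a distribution over possible trajectories. Two distinct candidates must be incompatible at some step, meaning that no convex loss produces both of their gradients there. When there is much incompatibility, a few queries eliminate much probability. Each step carries only $\tilde O(n)$ bits at the relevant precision, which limits how long this can continue.

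Our contributions are the following.

1. We prove a round bound proportional to $S^{1/3}$ for every schedule with $\eta_tL\le1$. It requires no condition on blocks and no smoothness of the Hessian (Theorem 4.9).
2. We extend the bound to $p$ processors and to heavy-ball momentum (Corollary 4.10).
3. We show that the exponents of $S$ and $\Lambda$ are optimal (Theorem 5.1).

## 2 Related Work

**Inter-Step Parallelism.** PASO [2] solves the trajectory equations by fixed-point iteration. EIPO [1] adds an Anderson-type preconditioner and uses the sliding window of [3]. Picard iteration on the whole horizon has the classical error bound $DS^K/K!$; see [4] for bounds of this type. This gives $K=O(S+\log(D/\epsilon))$, still linear in $S$. Multigrid in time is applied to optimizers in [5].

**Parallel Newton Methods.** DEER [6] applies Newton's method to the entire trajectory. Its conditioning is linked to stability in [7, 8], where the horizon-independent bounds assume exponential decay of perturbations. The quadratic convergence analysis in [7] also assumes Lipschitz Jacobians. SGD on smooth convex losses need have neither property.

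**Parallel Oracle Complexity.** We use Nemirovski's model [9], in which query depth is distinguished from computational depth [12]. Our lower bound follows the practice of releasing random secrets round by round [9–11]. Hiding them behind a public convex object is related to the wall function of [11]. Moving a point along a curve by many projections appears in [19].

**Tools.** Combining minimax duality with an entropy argument is an idea from bandit theory [13, 14]. Our local test is the center-of-gravity method [15], with cuts of the kind that define the Fitzpatrick function [18]. The closest result to our main theorem is [1, Thm. 4.7]. We know of no earlier cube-root bound for general smooth convex losses.

## 3 Preliminary

**Sequential SGD Procedure.** Let $f_t:\mathbb R^n\to\mathbb R$ be the loss on mini-batch $t$. The target is
$$w_{t+1}=w_t-\eta_t\nabla f_t(w_t),\qquad 0\le t<T.\tag{1}$$
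The solver knows $w_0$, the schedule, and the constants in the assumptions below. In one round, it submits a set of pairs $(t,x)$ and receives the gradients $\nabla f_t(x)$.

**Notation.** The norm $|\cdot|$ is Euclidean, and $a^-=\max\{-a,0\}$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors. A map $G$ is *cocoercive* if
$$\langle G(x)-G(x'),x-x'\rangle\ge|G(x)-G(x')|^2.$$
By the Baillon–Haddad theorem [20], $\nabla f/L$ is cocoercive when $f$ is convex and $\nabla f$ is $L$-Lipschitz.

## 4 Proposed Method

### 4.1 The Reformulation: Trajectory Refinement as a Finite Game

Consider a recursion $y_{t+1}=y_t-h_tG_t(y_t)$ with known $y_0$, known $h_t\in(0,1]$, and unknown cocoercive maps $G_t$. In the *refinement problem*, we are given $\hat y$ with $\max_t|\hat y_t-y_t|\le R$ and must reduce the error to $R/1000$. Put $S_1=1+\sum_th_t$.

One round reveals all $G_t(\hat y_t)$. Set $x_t=(y_t-\hat y_t)/R$ and replace $G_t$ by $x\mapsto(G_t(\hat y_t+Rx)-G_t(\hat y_t))/R$. Then $G_t(0)=0$ and
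$$x_{t+1}=x_t-h_tg_t+e_t,\qquad g_t=G_t(x_t),\qquad |g_t|\le|x_t|\le1,\tag{2}$$
where $x_0$ and all $e_t$ are known.

**Discretization.** Fix $\tau\le1/4000$ and a $\tau$-net $\mathcal N$ of the radius-$2$ ball with $|\mathcal N|\le(5/\tau)^n$. Write $[x]$ for a nearest net point. We query only at net points, round the answers, and output net points.

The *type* of an instance consists of all its rounded answers and its rounded trajectory. There are finitely many types. Choose one instance of (2) for each, and fix a prior on these representatives. The minimax theorem will remove the prior at the end.

**Compatibility.** Let $\xi_t=([x_t],[g_t])$, so that $|\xi_t|\le2$. On $\mathbb R^{2n}$ define the quadratic form
$$q(x,g)=\langle x,g\rangle-|g|^2.$$
Cocoercivity says that $q(\xi-\xi')\ge0$ for any two points on the graph of $G_t$. A bar denotes centering under the distribution in use, as in $\bar\xi=\xi-\mathbb E\xi=(\bar x,\bar g)$.

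**Lemma 4.1** (Energy inequalities; proof in App. A.1). *Under any distribution on the representatives, every instance in its support satisfies*
$$\sum_th_t\big(2q(\bar\xi_t)+|\bar g_t|^2\big)\le C\tau S_1,\qquad \max_{t\le T}|\bar x_t|^2\le2\sum_th_t\,q(\bar\xi_t)^-+C\tau S_1.$$

### 4.2 Solving the Game by Posterior Elimination

Let $\pi$ be a finitely supported distribution on the radius-$2$ ball of $\mathbb R^{2n}$, and let $\xi,\xi'$ be independent samples. Define
$$c(\pi)=\mathbb Eq(\bar\xi)=\tfrac12\mathbb Eq(\xi-\xi'),\qquad v(\pi)=\mathbb E|\bar g|^2,$$
$$\zeta(\pi)=\max_{0\le\varphi\le1}\ -\tfrac12\mathbb E\big[\varphi(\xi)\varphi(\xi')q(\xi-\xi')\big],\qquad s(\pi)=c(\pi)+2\zeta(\pi).$$
The *defect* $\zeta$ measures the worst incompatibility within a subpopulation. Taking $\varphi=0$ and $\varphi=1$ gives $\zeta\ge\max\{0,-c\}$. Hence $s\ge\max\{\zeta,|c|\}$.

**Lemma 4.2** (Geometry of the posterior; proof in App. A.1). *There is a seminorm $\|\cdot\|$ on the span of the values of $\bar\xi$ such that $|q(u)|\le\|u\|^2$ there, and*
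$$\mathbb E\|\bar\xi\|\le30n\sqrt s,\qquad \mathbb Eq(\bar\xi)^-\le124ns.$$

Call $H:\operatorname{supp}\pi\to[0,32]$ a *weight* if $|q(\xi-\xi')|\le H(\xi)+H(\xi')$ throughout the support. Since $|q(\xi-\xi')|\le32$, the constant $32$ is a weight. Averages of weights are weights, and so are restrictions to smaller supports.

**Lemma 4.3** (Small weights; proof in App. A.1). *For every $\kappa\ge1$, there is a weight with*
$$\mathbb EH\le72\kappa(s+v)+15n^2/\kappa^2.$$

The balance between $\kappa$ and $\kappa^{-2}$ produces the cube root.

**Lemma 4.4** (Local test; proof in App. A.2). *Let $\pi$ be a posterior of $\xi_t$, and let $H$ be a weight. Using $Cn\log(1/\tau)$ successive queries to $G_t$, one can find a set $\mathcal E$ that excludes the true $\xi_t$ and satisfies*
$$\zeta(\pi)\le40\,\mathbb E_\pi\big[(H+\mathbb E_\pi H)\mathbf 1_{\mathcal E}\big]+C\tau.$$

**Lemma 4.5** (Elimination budget; proof in App. A.2). *Let $\pi_j$ be the posteriors of $\xi_t$ along a finite filtration $(\mathcal F_j)_{j\ge0}$. Let $H$ be an $\mathcal F_0$-measurable weight. Suppose that $\mathcal E_j$ is $\mathcal F_{j+1}$-measurable and never contains $\xi_t$. Then*
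$$\sum_j\mathbb E\,\mathbb E_{\pi_j}\big[(H+\mathbb E_{\pi_j}H)\mathbf 1_{\mathcal E_j}\big]\le A\big(\mathbb EH(\xi_t)+\tau\big),\qquad A=Cn\log^2(1/\tau).$$

**Algorithm 1** PEPO: one refinement under a given prior

1. Set $P=\lceil30000A\kappa\rceil$, $I=\lceil\log_2(1/\tau)\rceil$, and $H_t\equiv32$ for every $t$.
2. For each epoch $i=0,\dots,I$:
   - Make $P$ passes. In each pass, compute the posterior $\pi_t$ of every $\xi_t$ given all previous answers, and record its weight from Lemma 4.3. Then run Lemma 4.4 on $(\pi_t,H_t)$ for all $t$ in parallel.
   - Replace each $H_t$ by the average of its $P$ recorded weights.
3. In the last epoch, choose the pass that minimizes the prior expectation of $Z=\sum_th_t\zeta(\pi_t)$. Return the rounded posterior means of the $[x_t]$ at the start of that pass.

### 4.3 Convergence Analysis

**Proposition 4.6** (Refinement; proof in App. A.3). *A randomized solver solves every refinement instance with probability at least $3/4$ in $Cn^3S_1^{1/3}\log^4(2nS_1)$ rounds. It queries each $G_t$ at most once per round.*

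**Assumption 4.7** (Lipschitz Gradient). Each $\nabla f_t$ is $L$-Lipschitz, and $0<\eta_t\le1/L$. Each $f_t+\frac\rho2|\cdot|^2$ is convex, where $0\le\rho\le L$. The value $\rho=L$ is always admissible.

**Assumption 4.8** (Bounded Drift). $\max_t|w_t-w_0|\le D$.

For $0<\epsilon\le D/4$, put
$$S=L\sum_t\eta_t,\qquad \Lambda=\rho\sum_t\eta_t+\log(D/\epsilon).$$

**Theorem 4.9** (Cube-root convergence; proof in App. A.3). *Under Assumptions 4.7–4.8, let $0<\delta\le1/2$. A randomized solver returns $\hat w$ with $\max_t|\hat w_t-w_t|\le\epsilon$, with probability at least $1-\delta$, after*
$$K\le Cn^3\big(\Lambda+S^{1/3}\Lambda^{2/3}\big)\log^4(2n+S)\log(\Lambda/\delta)$$
*rounds. It evaluates each $\nabla f_t$ at most once per round.*

**Corollary 4.10** (Convex losses; proof in App. A.3). *Suppose also that $\rho=0$ and $\eta_t=\eta$.*

*(a) With $p\le T$ gradients per round, $\tilde O\big((T/p)\,n^3(1+\eta Lp)^{1/3}\big)$ rounds suffice.*

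*(b) Replace (1) by $w_{t+1}=w_t+\beta(w_t-w_{t-1})-\eta\nabla f_t(w_t)$, with $w_{-1}=w_0$ and $0\le\beta<1$. If $\eta L\le(1-\beta)^2/(1+\beta)$, then $\tilde O\big(n^3(1+\eta LT/(1-\beta))^{1/3}\big)$ rounds suffice.*

**Remark 4.11.** At constant step size, the speedup guaranteed by [1] is at most $1/(\eta L)$, however many processors are available. The speedup in Corollary 4.10(a) keeps growing like $p^{2/3}$.

## 5 Optimality

### 5.1 A Matching Lower Bound

**Theorem 5.1** (Lower bound; proof in App. B). *Let $Q\ge T\ge n\ge(C\log Q)^6$, with $Q\ge4$. Let $0\le\rho\le L$, $D\ge4\epsilon$, and $\eta_t=1/L$, so that $S=T$. Suppose a randomized solver makes at most $Q$ queries per round and finds $w_T$ within $\epsilon$, with probability at least $1/2$, on every instance satisfying Assumptions 4.7–4.8. Then*
$$K\ge\left\lfloor\frac{\min\{T,\ T^{1/3}\Lambda^{2/3}\}}{(C\log Q)^{10\log T/\log n}}\right\rfloor.$$

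Suppose that $Q=\operatorname{poly}(T)$, $\Lambda\le T$, and $(\log T)^{\omega(1)}\le n\le T^{o(1)}$. The two theorems then determine the round complexity as $T^{1/3\pm o(1)}\Lambda^{2/3}$.

### 5.2 Limitations and Discussion

PEPO maintains posteriors over a very large finite set and uses a minimax mixture of strategies. We do not give a polynomial-time implementation. Up to logarithms, it improves on Picard iteration when $n^3\ll(S/\Lambda)^{2/3}$, and we do not claim that $n^3$ is optimal. For $\rho=L$ it gives no improvement, in agreement with Theorem 5.1. Unlike the statement in [1], our upper bound does not cover Adam.

## 6 Conclusion

In low dimension, SGD on smooth convex losses can be reproduced in a number of gradient rounds proportional to the cube root of the horizon. This exponent is optimal. An efficient implementation and the sharp dependence on dimension remain open.

## A Proof of Convergence for PEPO

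### A.1 Phase 1: Energy and Geometry

**Proof of Lemma 4.1.** First center the unrounded variables. By (2), $\bar x_0=0$ and $\bar x_{t+1}=\bar x_t-h_t\bar g_t$. Therefore
$$|\bar x_t|^2=-\sum_{i<t}h_i\big(2q(\bar\xi_i)+(2-h_i)|\bar g_i|^2\big).$$
Since $2-h_i\ge1$, both claims hold without an error term. All variables are bounded, so rounding changes each quadratic expression by at most $C\tau$. ∎

**Proof of Lemma 4.2.** Expanding the definition of $\zeta$ gives
$$q(\mathbb E[\varphi\bar\xi])\le\mathbb E\varphi\cdot\mathbb E[\varphi\,q(\bar\xi)]+\zeta\qquad(0\le\varphi\le1).\tag{3}$$

**Step 1: Positive directions.** Let $|\psi|\le1$. Apply (3) to $\varphi_\pm=\frac12\pm\frac14(\psi-\mathbb E\psi)$ and add the two inequalities. This gives $\frac18q(\mathbb E[\psi\bar\xi])\le c/2+2\zeta$. Thus $q\le12s$ on the symmetric convex body
$$\mathcal Z=\{\mathbb E[\psi\bar\xi]:|\psi|\le1\}.$$

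John's theorem [17] gives coordinates on its span in which $\mathcal Z$ contains the unit ball and lies in the ball of radius $\sqrt{2n}$. Rotate them so that $q(u)=\sum_i\lambda_iu_i^2$. Then $\lambda_i\le12s$ for every $i$.

In these coordinates, the support function of $\mathcal Z$ satisfies $\mathbb E|\langle u,\bar\xi\rangle|\le\sqrt{2n}\,|u|$. Averaging over a standard Gaussian $u$ gives $\mathbb E(\sum_i\bar\xi_i^2)^{1/2}\le2.51n$. Define
$$a^2=\sum_{\lambda_i>0}\lambda_i\bar\xi_i^2,\qquad b^2=\sum_{\lambda_i<0}|\lambda_i|\bar\xi_i^2,\qquad r=\mathbb Eq(\bar\xi)^-,$$
with $a,b\ge0$. Since $q(\bar\xi)=a^2-b^2$, we have
$$(\mathbb Ea)^2\le76n^2s,\qquad \mathbb Eb\le\mathbb Ea+\sqrt r.$$

**Step 2: Negative directions.** Let $U=\{q(\bar\xi)<0\}$ and $\alpha=1/(4n)$. Apply (3) to $\varphi=(1+\alpha\mathbf 1_U)/2$. Using $q(\mathbb E[\mathbf 1_U\bar\xi])\ge-(\mathbb Eb)^2$, we obtain
$$-\alpha^2(\mathbb Eb)^2\le(1+\alpha\pi(U))(c-\alpha r)+4\zeta.$$
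Hence
$$\alpha r\le6s+\alpha^2(152n^2s+2r)\le15.5s+\alpha r/2,$$
so $r\le124ns$. Finally, set $\|u\|^2=\sum_i|\lambda_i|u_i^2$. Then $\mathbb E\|\bar\xi\|\le2\mathbb Ea+\sqrt r\le30n\sqrt s$. ∎

**Proof of Lemma 4.3.** Write $\Delta=|q(\xi-\xi')|$. Lemma 4.2 and the identity $q(x,g)=\langle x-g,g\rangle$ give
$$\sqrt\Delta\le\|\bar\xi\|+\|\bar\xi'\|,\qquad \Delta\le6(|\bar g|+|\bar g'|).$$
If $\Delta\le1/\kappa$, then $\Delta\le\sqrt{\Delta/\kappa}$. Otherwise $\Delta\le\kappa\Delta^2$. It follows that
$$H(\xi)=\min\big\{32,\ \|\bar\xi\|/\sqrt\kappa+72\kappa|\bar g|^2\big\}$$
is a weight. Its mean is at most $30n\sqrt{s/\kappa}+72\kappa v$, and $30n\sqrt{s/\kappa}\le15\kappa s+15n^2/\kappa^2$. ∎

### A.2 Phase 2: Elimination

**Proof of Lemma 4.4.** We may assume that $\zeta(\pi)>0$. Take a maximizer $\varphi$ in its definition, and set
$$\nu=\frac{\varphi\pi}{\mathbb E_\pi\varphi},\qquad \theta=-c(\nu)=\frac{\zeta(\pi)}{(\mathbb E_\pi\varphi)^2},\qquad W=H+\mathbb E_\nu H.$$
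Note that $\theta\le\mathbb E_\nu H$.

**Step 1: Nearby distributions.** Let $\mathcal V$ consist of the distributions $\nu'$ on $\operatorname{supp}\pi$ with $\sum_\xi W|\nu'-\nu|\le\theta/8$. Let $\mathcal K$ be the convex set of their means.

If $\sigma$ is a difference of two distributions, then
$$\Big|q\Big(\sum_\xi\sigma(\xi)\xi\Big)\Big|=\frac12\Big|\sum_{\xi,\xi'}\sigma(\xi)\sigma(\xi')q(\xi-\xi')\Big|\le2\sum_\xi H|\sigma|.$$
Consequently,
$$q(u-u')\le\theta/2\quad(u,u'\in\mathcal K),\qquad c(\nu')\le-5\theta/8\quad(\nu'\in\mathcal V).\tag{4}$$
For the second inequality, expand $c(\nu+\sigma)$. The linear term is at most $\theta/8$, and the quadratic term is at most $\theta/4$.

**Step 2: Cutting planes.** Let $B$ be the symmetric bilinear form of $q$. Start with the $\tau$-neighborhood of $\mathcal K$. At the centroid $u_0=(x,g)$ of the remaining set, query $z=([x],[G_t([x])])$. Then $q(u_0-z)\le C\tau$. Remove all $u$ with $B(u-u_0,u_0-z)\le0$. By (4), each removed point satisfies
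$$q(u-z)\le q(u-u_0)+q(u_0-z)\le\theta/2+C\tau.$$

Grünbaum's theorem [16] says that a half-space through the centroid of a convex body contains at least a $1/e$ fraction of its volume. After $Cn\log(1/\tau)$ cuts, the remaining set therefore contains no ball of radius $\tau$. Thus every $u\in\mathcal K$ has an answer $z$ with
$$q(u-z)\le\theta/2+C\tau.\tag{5}$$

**Step 3: The eliminated set.** Cocoercivity gives $q(\xi_t-z)\ge-C_0\tau$ for every answer $z$, where $C_0$ is absolute. Let $\mathcal E$ consist of the points that violate this inequality for some answer. Put $r=\mathbb E_\nu[W\mathbf 1_{\mathcal E}]$.

Suppose that $r\le\theta/40$. Then $\nu(\mathcal E)\le r/\mathbb E_\nu H\le1/40$. Let $\nu'$ be $\nu$ conditioned on the complement of $\mathcal E$. We have
$$\sum_\xi W|\nu'-\nu|\le r+4\nu(\mathcal E)\mathbb E_\nu H\le5r,$$
so $\nu'\in\mathcal V$. Choose $z$ as in (5) for the mean $u$ of $\nu'$. By (4),
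$$-C_0\tau\le\mathbb E_{\nu'}q(\xi-z)=c(\nu')+q(u-z)\le-\theta/8+C\tau.$$
In all cases, therefore, $\theta\le40r+C\tau$. Multiply by $(\mathbb E_\pi\varphi)^2$ and use $\varphi\le1$. ∎

**Proof of Lemma 4.5.** Let $\phi(a)=a\log(1/a)$ and $e_j(\xi)=\Pr(\xi\in\mathcal E_j\mid\mathcal F_j)$. For fixed $\xi$, the sequence $\pi_j(\xi)$ is a martingale, and $\pi_{j+1}(\xi)=0$ when $\xi\in\mathcal E_j$. Jensen's inequality on the complementary event gives
$$\mathbb E[\phi(\pi_{j+1}(\xi))\mid\mathcal F_j]\le\phi(\pi_j(\xi))-\pi_j(\xi)e_j(\xi).\tag{6}$$
There are at most $\Omega=(5/\tau)^{2n}$ possible points.

For the term containing $H$, multiply (6) by $H(\xi)$ and sum over $\xi$ and $j$. The total is at most
$$\mathbb E\sum_\xi H(\xi)\phi(\pi_0(\xi))\le\big(\mathbb EH(\xi_t)+32\tau\big)\log(\Omega/\tau).$$
The inequality follows by treating separately the points with $\pi_0(\xi)<\tau/\Omega$.

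For the other term, put $M_j=\max_{i\le j}\mathbb E_{\pi_i}H$ and $J_j=\sum_\xi\phi(\pi_j(\xi))\in[0,\log\Omega]$. By (6) and summation by parts, the total is at most
$$\mathbb E\sum_jM_j(J_j-J_{j+1})\le\log\Omega\cdot\mathbb E\max_jM_j.$$
Doob's maximal inequality gives $\Pr(\max_jM_j>a)\le\mathbb EH(\xi_t)/a$. Integrating over $[\tau,32]$ yields $\mathbb E\max_jM_j\le\tau+\log(32/\tau)\,\mathbb EH(\xi_t)$. ∎

### A.3 Phase 3: Global Round Bound

**Proof of Proposition 4.6.**

**Step 1: Contraction between epochs.** At each pass, write $s_t=s(\pi_t)$ and $v_t=v(\pi_t)$. Taking posterior expectations in Lemma 4.1 and using Lemma 4.2 gives
$$\sum_th_t(s_t+v_t)\le4Z+C\tau S_1,\qquad \mathbb E_{\rm post}\max_t|\bar x_t|^2\le Cn(Z+\tau S_1).\tag{7}$$

Let $z_i$ be the average of $\mathbb EZ$ over epoch $i$. By Lemma 4.3 and the tower property, the weights used in epoch $i+1$ satisfy
$$\sum_th_t\mathbb EH_t(\xi_t)\le288\kappa z_i+15n^2S_1/\kappa^2+C\kappa\tau S_1.$$
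Lemmas 4.4 and 4.5 now give
$$z_{i+1}\le\frac{40A}{P}\sum_th_t\big(\mathbb EH_t(\xi_t)+\tau\big)+C\tau S_1\le\frac{z_i}2+\frac{n^2S_1}{\kappa^3}+C\tau S_1.$$
Since $z_0\le16S_1$, we obtain $z_I\le2n^2S_1/\kappa^3+C\tau S_1$.

Take $\kappa=C_1nS_1^{1/3}$ and $\tau=1/(C_1nS_1)$, with $C_1$ a sufficiently large constant. By (7) and Markov's inequality, the selected pass has $\max_t|\bar x_t|\le1/4000$ with probability at least $3/4$. Every output point is then within $1/2000$ of $[x_t]$. The number of rounds is at most $1+(I+1)P\cdot Cn\log(1/\tau)$, as claimed.

**Step 2: Removing the prior.** There are finitely many types and finitely many deterministic net strategies with this round budget. Whether the output is within $1/2000$ of every $[x_t]$ depends only on the strategy and the type. Against every prior, some strategy succeeds with probability at least $3/4$. By von Neumann's minimax theorem, one mixed strategy does so against every type. Its error is at most $1/2000+\tau\le1/1000$. ∎

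Repeat this solver $O(\log(1/\delta'))$ times independently. Choose an output within $2R/1000$ of more than half of the outputs, in the maximum-over-$t$ distance. By Hoeffding's inequality, with probability at least $1-\delta'$ such an output exists and has error at most $3R/1000$.

**Proof of Theorem 4.9.**

**Step 1: Windows.** Give step $t$ the mass $\eta_t\rho+\eta_tL\Lambda/(S+\Lambda)$. Each mass is at most $2$, and their sum is at most $2\Lambda$. Form consecutive windows, closing one when its mass reaches $1$. There are $m\le2\Lambda+1$ windows, and each satisfies
$$\rho\sum\eta_t\le3,\qquad L\sum\eta_t\le3(1+S/\Lambda).$$

Within a window, let $\lambda_t$ be the product of the preceding factors $1+\eta_i\rho$. Then $1\le\lambda_t\le e^3<21$. The variables $y_t=w_t/\lambda_t$ follow the refinement recursion with
$$G_t(y)=\frac{\nabla f_t(\lambda_ty)+\rho\lambda_ty}{(L+\rho)\lambda_t},\qquad h_t=\frac{\eta_t(L+\rho)}{1+\eta_t\rho}\le\min\{1,2\eta_tL\}.$$
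Each $G_t$ is cocoercive, so $y\mapsto y-h_tG_t(y)$ is nonexpansive. Two facts follow. An error in the starting point grows by a factor of at most $21$ within the window. For a given starting point, amplified refinement reduces a trajectory error $R$ to $63R/1000\le R/8$.

**Step 2: Pipelining.** Number the windows $i=0,\dots,m-1$, and initialize every guess to $w_0$. We maintain error at most $R_{i,j}=D2^{7i-j}$ in window $i$ after sweep $j$.

In the next sweep, all windows work in parallel. Window $0$ starts from $w_0$. Window $i>0$ starts from the current endpoint estimate of window $i-1$, whose error is at most $R_{i,j}/128$. The trajectory from this point is within $R_{i,j}/4$ of the true trajectory, and hence within $2R_{i,j}$ of the current guess. Refinement approximates it within $R_{i,j}/4$. The new error is at most $R_{i,j+1}$.

Thus $7m+\lceil\log_2(D/\epsilon)\rceil=O(\Lambda)$ sweeps suffice. There are $O(\Lambda^2)$ refinement calls, so take $\delta'=\delta/(C\Lambda^2)$. Applying Proposition 4.6 with $S_1=O(1+S/\Lambda)$ gives the bound. ∎

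**Proof of Corollary 4.10.** For (a), solve consecutive windows of $p$ steps, each to accuracy $\epsilon/T$ with failure probability $\delta/T$. The steps are nonexpansive, so the errors add. The drift within each window is at most $2D+2\epsilon$.

For (b), set $G_t=\nabla f_t/L$ and $h=\eta L/(1-\beta)$. Proposition 4.6 uses the recursion only through Lemma 4.1. For the unrounded centered variables, put $u_t=(\bar x_t-\beta\bar x_{t-1})/(1-\beta)$. Then
$$u_0=0,\qquad u_{t+1}=u_t-h\bar g_t,\qquad u_t-\bar x_t=-h\sum_{i<t}\beta^{t-i}\bar g_i.$$
Expanding $|u_t|^2$ and applying Young's convolution inequality gives
$$|u_t|^2\le-h\sum_{i<t}\Big(2q(\bar\xi_i)+\Big(2-h\frac{1+\beta}{1-\beta}\Big)|\bar g_i|^2\Big).$$
The coefficient of $|\bar g_i|^2$ is at least $1$. Also, $\bar x_t$ is a convex combination of $u_0,\dots,u_t$. Hence Lemma 4.1 holds. Apply amplified refinement $O(\log(D/\epsilon))$ times to the whole horizon. ∎

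## B Proof of the Lower Bound

### B.1 Notation and Problem Restatement

Rescale so that $L=\eta_t=1$. Projection onto a closed convex cone is the gradient step of half the squared distance to that cone. This loss is convex and has a $1$-Lipschitz gradient. We build the instance from such projections.

A *register* is a set of coordinates, and its *energy* is its squared norm. A vector will travel through gates that must be discovered in order. Each gate diverts some energy, and a recursive construction recovers most of it.

Fix integers $J\ge0$ and $1\le\ell\le Q$. Set
$$\mu=\lceil4\log Q\rceil,\quad m=2^{16}\mu,\quad M=2^{16}\ell,\quad n_1=2^{27}\mu\ell^4,$$
$$\kappa_1^2=2^{-13}\ell^{-2},\qquad \kappa_2^2=2^{-12}\ell^{-1},\qquad N=2^{10}\mu\ell^2(4\ell)^J.$$
The *secrets* are independent uniform sign vectors in $\{\pm n_1^{-1/2}\}^{n_1}$ and independent uniform choices in $[M]$. Everything else is public.

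We use two kinds of random unit vectors $v$. Each has a public seminorm such that, for every fixed $\nu$,
$$\Pr(\langle\nu,v\rangle>\|\nu\|_v)\le e^{-\mu}.\tag{8}$$

- **Flat vectors.** Given the other secrets, the coordinates have fixed magnitudes at most $n_1^{-1/2}$ and independent uniform signs. Put $\|\nu\|_v=\sqrt{2\mu/n_1}\,|\nu|$. Hoeffding's inequality gives (8), and $\|v\|_v=\kappa_1^2$.
- **Trails.** Here $v=\sum_{i\le\ell,\,b\le m}\gamma_i\mathbf e_{i,b,c_{i,b}}$, with secret choices $c_{i,b}$ and public coefficients satisfying $\gamma_i^2\le2/(m\ell)$. Put $\|\nu\|_v=e(\mathbb E|\langle\nu,v'\rangle|^\mu)^{1/\mu}$, where $v'$ is an independent copy. Markov's inequality gives (8).

For a trail, the number $X$ of choices shared by $v$ and $v'$ is binomial with mean $\mu$. Since $X^\mu\le(\mu/e)^\mu e^X$, we have $(\mathbb EX^\mu)^{1/\mu}\le e^{e-2}\mu$. Therefore $\|v\|_v\le12\mu/(m\ell)\le\kappa_2^2$.

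### B.2 Phase 1: Convex Gates

A *turn* from a register $A$ to a coordinate $E$, through angle $\vartheta\le\pi/2$, consists of projections onto
$$\{x_E\ge0,\quad x_E\cos(i\vartheta/N)\ge|x_A|\sin(i\vartheta/N)\},\qquad i=1,\dots,N.$$
If initially $x_E\ge0$, it preserves the direction of $x_A$ and raises any smaller elevation angle to $\vartheta$. Each step multiplies the norm by at least $\cos(\vartheta/N)$, so at most a $3/N$ fraction of the energy is destroyed. A *full turn*, with $\vartheta=\pi/2$, empties $A$ into $E$.

**Lemma B.1** (Gate). *Let $\kappa\in\{\kappa_1,\kappa_2\}$. Let $v,u$ be unit vectors in disjoint registers $A,B$, with $\|v\|_v,\|u\|_u\le\kappa^2$. There are $3N$ cone projections on $A$, $B$, an auxiliary coordinate $E$, and a sink coordinate $P$, with the following properties.*

*(a) Suppose $x_A=av$ with $a\ge0$, $x_B=x_E=0$, and $x_P\ge0$. The gate empties $A$ and $E$, and leaves $x_B=a'u$ with $a'\ge0$ and $(1-128\kappa^2)a^2\le a'^2\le a^2$. The sink remains nonnegative, and is positive if $a>0$. These amplitudes do not depend on $v,u$. At most a $9/N$ fraction of the energy in these registers is destroyed.*

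*(b) Each query publicly determines vectors $\nu_A,\nu_B$ and a default answer. The default is correct if $\langle\nu_A,v\rangle\le\|\nu_A\|_v$ and $\langle\nu_B,u\rangle\le\|\nu_B\|_u$.*

*Proof.* Put $\theta=\pi/(2N)$. In the coordinates $(A,B,E)$, define
$$\omega_i=\big(v\cos i\theta,\ u\sin i\theta,\ \kappa(1+4i\theta)\big),\qquad \mathcal C=\{\nu:\|\nu_A\|_v+\|\nu_B\|_u\le-\kappa\nu_E\}.$$
The gate first turns $A$ to $E$ through $\arctan\kappa$. This produces a multiple of $\omega_0$. For $i=1,\dots,N$, it then projects onto the polar of
$$\mathcal C_i=\mathcal C\cap\{\nu:\langle\nu,\omega_i\rangle\le0\}.$$
It ends with a full turn from $E$ to $P$.

Moreau's decomposition [20] says that every vector splits uniquely into orthogonal components in a closed convex cone and its polar, and that these are the two projections. The gradient at a middle step is therefore $\Pi_{\mathcal C_i}x$.

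Write $\omega_{i-1}=(1-\sigma)\omega_i+r$ with $r\perp\omega_i$. The last coordinate of $\omega_i$ is at most $8\kappa$, so
$$0\le\sigma\le\theta^2/2+32\kappa^2\theta\le\theta/8.$$
It follows that $r_E\le-3\kappa\theta$ and $|(r_A,r_B)|\le9\theta/8$. Since $r_A,r_B$ are multiples of $v,u$, we get $\|r_A\|_v+\|r_B\|_u\le2\kappa^2\theta$. Thus $r\in\mathcal C_i$. As $\omega_i$ lies in the polar of $\mathcal C_i$, the step maps $\omega_{i-1}$ to $(1-\sigma)\omega_i$.

The middle steps destroy an energy fraction of at most $N\theta^2(1+16\kappa^2)\le3/N$. At $\omega_N$, the coordinate $E$ holds a fraction of at most $64\kappa^2$. Since $6/N\le64\kappa^2$, this proves (a).

For (b), the turns are public. At a middle step, take $\nu=\Pi_{\mathcal C}x$ as the default. The stated inequalities imply $\langle\nu,\omega_i\rangle\le0$, so $\nu=\Pi_{\mathcal C_i}x$. ∎

All gates share the coordinate $E$.

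### B.3 Phase 2: Recovering the Diverted Energy

A gadget $\mathcal G_j$ has an input register $X$, an output register $X'$, a sink $P$, and input and output sign vectors $\sigma,\sigma'$. The gadget $\mathcal G_0$ is one gate with parameter $\kappa_1$.

For $j\ge1$, the workspace consists of registers $Y_{b,c},Y'_{b,c},Z_r$ of dimension $n_1$, and coordinates $W_{i,b,c}$. The indices range over $b\in[m]$, $c\in[M]$, $r\in[\mu]$, and $i\in[\ell]$. All copies at the same level reuse this workspace.

The gadget makes attempts $r=1,\dots,\mu$. Each uses fresh choices $c_{i,b}$ and fresh sign vectors $\sigma_{i,b,c},\sigma'_{i,b,c}$. Let $u_i$ place $m^{-1/2}\sigma_{i,b,c_{i,b}}$ in $Y_{b,c_{i,b}}$ for each $b$. Define $u'_i$ in $Y'$ in the same way, using the primed signs. An attempt proceeds as follows.

1. Apply a gate with parameter $\kappa_2$ and output $u_1$. In the first attempt, its input is $\sigma$ in $X$. Later, its input is the normalized vector left in $W$ by the preceding attempt.
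2. For $i=1,\dots,\ell$:
   - For every $(b,c)$ in turn, run $\mathcal G_{j-1}$ from $Y_{b,c}$ to $Y'_{b,c}$. Use the signs $\sigma_{i,b,c},\sigma'_{i,b,c}$ and the sink $W_{i,b,c}$.
   - If $i<\ell$, apply a gate from $u'_i$ to $u_{i+1}$. If $i=\ell$, send $u'_i$ to a fresh sign vector in $Z_r$.

After all attempts, make a full turn from $W$ to $P$. Then apply a gate from the normalized contents of $(Z_1,\dots,Z_\mu)$ to $\sigma'$ in $X'$. The gadget's own gates all use the sink $P$. Their parameter is $\kappa_1$, except in item 1.

**Lemma B.2** (Gadget). *Let $j\le J$. Suppose $X$ holds $a\sigma$, with $a\ge0$, and the gadget's other registers are zero. It ends with $a\alpha_j\sigma'$ in $X'$, $a\beta_j$ in $P$, and zero in its other registers. The positive numbers $\alpha_j,\beta_j$ are public, and*
$$\alpha_j^2\ge1-\frac1{4\ell},\qquad 0\le\varepsilon_j:=1-\alpha_j^2-\beta_j^2\le\frac{36\mu\ell(4\ell)^j}N.$$
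*Its length is at most $3N(2^{33}\mu^2\ell^2)^j$.*

*Proof.* The case $j=0$ is Lemma B.1. Cone projections are positively homogeneous, so take $a=1$. Children that receive zero leave their registers at zero.

Within an attempt, the traveling energy never increases. At every stage, it is at least a fraction $1-\frac14-128\ell\kappa_1^2\ge\frac12$ of its value at the first stage. All amplitudes are public by induction. The normalized vector in $W$ is therefore a trail with $\gamma_i^2\le2/(m\ell)$. Every other gate input and output is flat, so Lemma B.1 applies.

The energy left in $W$ is at most $\ell\beta_{j-1}^2\le1/4$ times the input energy of the attempt. Hence the input energies of all attempts sum to at most $2$. Energy fails to reach $X'$ only through the gadget's own gates, destruction in its children, or the last trail. Thus
$$1-\alpha_j^2\le256\kappa_2^2+384\ell\kappa_1^2+2\ell\varepsilon_{j-1}+4^{-\mu}.$$
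Each of the four terms is at most $1/(16\ell)$.

The gadget has at most $4\mu\ell$ gates and turns of its own. Therefore $\varepsilon_j\le2\ell\varepsilon_{j-1}+36\mu\ell/N$, which gives the second bound. Its length is at most $2\mu\ell mM=2^{33}\mu^2\ell^2$ times that of a child. ∎

### B.4 Phase 3: Bounding the Discovery Rate

**Step 1: The instance.** Chain $\ell V$ copies of $\mathcal G_J$, where $V$ is an integer with $1\le V\le\Lambda$. Consecutive copies exchange $X$ and $X'$, and share the corresponding output and input sign vector. Project the sink to zero after each copy. Start from $w_0=(D/2)\sigma_0$ for a fixed sign vector $\sigma_0$.

Put $B_0=2^{35}\mu^2$. The chain has length at most $V(B_0\ell^3)^{J+1}/2$, which Step 4 makes at most $T/2$. It multiplies the norm by a public number
$$a_*\ge(1-1/(4\ell))^{\ell V/2}\ge e^{-V/6}.$$

In the remaining steps, use the loss $-\frac{\rho'}2|x|^2$. Choose $\rho'\in[0,\rho]$ so that their total expansion is $\min\{e^{\rho T/4},1/a_*\}$. All iterates have norm at most $D/2$, so Assumptions 4.7–4.8 hold. The endpoint is a positive multiple of the last sign vector, and
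$$|w_T|\ge\frac D2(D/\epsilon)^{-1/6}>1.5\epsilon.\tag{9}$$

**Step 2: Release times.** Set $d_0=1$ and $d_j=\ell(d_{j-1}+1)+2$, so that $d_j\ge\ell^j$. If the input sign vector of $\mathcal G_j$ has label $k$, its output sign vector has label $k+d_j$. Give $\sigma_0$ label $0$. For $j=0$, the gate has label $k+1$.

For $j\ge1$, put $k_i=k+1+(i-1)(d_{j-1}+1)$. In every attempt, assign labels as follows.

- The choices and the entrance gate have label $k_1$.
- The input signs of the children at stage $i$ have label $k_i$.
- The gate after stage $i$ has label $k_{i+1}$.
- The signs in $Z_r$ have label $k_{\ell+1}$.

The final gate has label $k+d_j$. Every gate with label $g$ is then determined by secrets with labels at most $g$. The signs or choices that supply (8) for that gate have labels at least $g-1$. The last sign vector has label at least $V\ell^{J+1}$.

**Step 3: Simulation.** Suppose that $K<V\ell^{J+1}$, and fix the solver's random coins. Consider a simulated run in which round $k$ uses default answers for all gates with label greater than $k$. By induction, its round-$k$ queries depend only on secrets with labels at most $k-1$.

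By (8) and Lemma B.1(b), each default answer is wrong with probability at most $2e^{-\mu}$. The real and simulated runs therefore agree except with probability $2QTe^{-\mu}$.

The simulated output is independent of the last sign vector. Except with probability $e^{-\mu}$, its correlation with that vector is at most $\kappa_1^2$. Its error is then at least $0.99|w_T|>\epsilon$, by (9). The average success probability is thus at most $3/Q^2<1/2$. Hence a valid solver needs $K\ge V\ell^{J+1}$.

**Step 4: Parameters.** Take $J+1=\lceil4\log T/\log n\rceil\le5\log T/\log n$. If $T<B_0^{J+1}$, the claimed bound is zero. Otherwise, set
$$V=\big\lfloor\min\{\Lambda,T/B_0^{J+1}\}\big\rfloor,\qquad \ell=\Big\lfloor\big((T/V)^{1/(J+1)}/B_0\big)^{1/3}\Big\rfloor.$$
Then $V,\ell\ge1$, $V(B_0\ell^3)^{J+1}\le T$, and $\ell\le n^{1/12}$.

Each level needs $O(\mu^2\ell^5)$ coordinates, and $J\le\mu$. The construction therefore fits in dimension $n\ge(C\log Q)^6$. Finally,
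$$V\ell^{J+1}\ge\frac{T^{1/3}V^{2/3}}{(8B_0)^{(J+1)/3}}\ge\frac{\min\{T,T^{1/3}\Lambda^{2/3}\}}{(4B_0)^{J+1}}.$$
Since $4B_0\le(C\log Q)^2$, this proves Theorem 5.1. ∎
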